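# The Query Complexity of Attacking Random Noise Defense at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) perturbs every query to a model with Gaussian noise. Qin, Fan, Zha and Wu support it with an upper bound on the number of queries that one zero-order attack needs to reach a stationary point. We determine the cost of the best attack. Suppose the defender's noise is at least as large as the attacker's. Under an $\ell_\infty$ perturbation budget, our upper and lower bounds match up to logarithms, jointly in the dimension, budget, noise ratio and accuracy. The lower bound covers all adaptive randomized attacks. Under an $\ell_2$ budget in dimension $d$, our upper bound improves the original one by a factor of at least $d^2$, up to logarithms, and is optimal at high accuracy.

## 1 Introduction

A deployed classifier can be attacked through its output scores alone. RND counters such attacks by adding Gaussian noise of scale $\nu$ to each input. Qin et al. [1] analyze an attacker who estimates gradients with Gaussian probes of scale $\mu$. Their Theorem 1 bounds the number of queries needed to bring the mean squared gradient of the smoothed loss down to $\delta$ by

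$$O\Big(\big(\alpha+\tfrac{\sqrt2}{2}\big)^2\,\frac{d^3L^5R}{\epsilon\,\delta^2}\Big),\qquad \alpha=\frac\nu\mu,\quad \epsilon=\mu L\sqrt d. \tag{1}$$

Here $L$ is the Lipschitz constant of the loss and $R$ is an $\ell_2$ budget.

An upper bound for one attack cannot show that a defense works, since another attack may be faster. Moreover, (1) does not treat the $\ell_\infty$ budget used in most experiments of [1]. Our contributions are as follows.

- We give faster attacks for both budgets, with the constraint enforced (Theorem 1).
- For $\ell_\infty$ budgets and $\nu\ge\mu$, we prove that no attack does better, up to logarithms (Theorem 2). No polynomial relation between dimension, accuracy and noise ratio is assumed.
- For $\ell_2$ budgets, we prove the same optimality at high accuracy.

## 2 Related Work

**Black-Box Defense.** Input noise was also proposed in [2], output noise in [3], and feature noise in [4]. These works study particular attacks. A recent analysis of another defense [5] retains the factor $d^3$ of (1), which goes back to Nesterov and Spokoiny [6].

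**Query-based Methods.** Smoothing methods were sharpened in [7, 8]. Kornowski and Shamir [9] reach $\varepsilon$-accurate Goldstein stationarity at the rate $d\varepsilon^{-3}$. Zhang et al. [10] and Xia and Yuan [11] prove matching lower bounds in certain ranges. Their oracle lets the algorithm reuse a noise sample, which RND forbids, and their nonsmooth criterion differs from that of [1].

**Techniques.** Our attacks use recursive variance reduction [12] and bias cancellation in the spirit of [13]. Stationarity guarantees for Langevin dynamics appear in [14]. Our hard instance is a chain of stages, following [15], with one hidden vector per stage, as in [10, 11]. Nested hidden paths appear in [16]. We also adapt binary-tree pebbling, Nesterov's Chebyshev–Rosenbrock function [17], and the Fourier argument behind the lattice smoothing parameter [18]. The main new step uses the faces of the perturbation set to compute a hash of the hidden vector, which makes partial knowledge of that vector useless.

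## 3 Preliminaries

### 3.1 Score-based Attacks under RND

The attacker minimizes a loss $f:\mathbb R^d\to\mathbb R$ over $\mathcal N=\{x:\|x\|_p\le R\}$, where $p\in\{2,\infty\}$ and the benign input is the origin. A query $x\in\mathbb R^d$ returns $f(x+\nu v)$ for a fresh, unobserved $v\sim N(0,I)$. An *attack* is any randomized procedure that queries adaptively and outputs $\hat x\in\mathcal N$.

**Assumption 1.** $f$ is $L$-Lipschitz in the Euclidean norm.

As in [1], the objective is the smoothed loss

$$F(x)=f_{\mu,\nu}(x)=\mathbb E f(x+\sigma u),\qquad \sigma^2=\mu^2+\nu^2>0,\quad u\sim N(0,I).$$

The parameter $\mu$ only specifies this objective and does not restrict the queries. The case $\mu=0$, where $\alpha=\infty$, is allowed.

### 3.2 Stationarity under a Budget

For linear $f$, the gradient of $F$ is constant. The gradient bound in [1] must therefore be read as assuming that the projection is inactive. We use the standard constrained substitute.

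**Definition 1.** The *gradient mapping* is

$$\mathcal G(x)=\eta^{-1}\big(x-\mathrm{Proj}_{\mathcal N}(x-\eta\nabla F(x))\big),\qquad \eta=\sigma\sqrt d/L.$$

It equals $\nabla F(x)$ when the projection is inactive. With this $\eta$, a gradient step is no longer than the typical smoothing noise. The norm $\|\mathcal G(x)\|$ is nonincreasing in $\eta$.

## 4 Query Complexity of Random Noise Defense

**Notations.** Let $\varepsilon=\sqrt\delta/L\le1$. Let $\bar R$ be the Euclidean radius of $\mathcal N$, which is $R$ for $p=2$ and $R\sqrt d$ for $p=\infty$. Put

$$\Gamma=\min\{1+\alpha^2,\ \sqrt d,\ \varepsilon^{-2}\},\qquad 
\mathcal Q=\frac{\bar R}{\sigma}\,\Gamma\,\min\Big\{\frac{\sqrt d}{\varepsilon^4},\frac d{\varepsilon^3}\Big\},$$

and $\Lambda=\lceil 10+\log(d\varepsilon^{-1}(1+\bar R/\sigma))\rceil$. The letters $c,C$ denote positive absolute constants.

### 4.1 Theoretical Analysis of Faster Zero-Order Attacks

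**Theorem 1.** *Let $p\in\{2,\infty\}$. There is an attack that makes at most $\Lambda^C\mathcal Q$ queries and achieves $\mathbb E\|\mathcal G(\hat x)\|^2\le\delta$ for every $f$ satisfying Assumption 1.*

The proof is in Appendix A.

**Remark 1.** In this notation, (1) has order $(R/\mu)(1+\alpha^2)d^{5/2}\varepsilon^{-4}$. For $p=2$, this exceeds $\mathcal Q$ by a factor of at least $d^2\sigma/\mu$. At high accuracy, the dependence on $\delta$ also improves from $\delta^{-2}$ to $\delta^{-3/2}$.

### 4.2 Theoretical Analysis of RND Against All Adaptive Attacks

**Theorem 2.** *Suppose that $\nu\ge\mu$ and*

$$\min\Big\{d,\ \frac1\varepsilon,\ \frac{\bar R}{\sigma\max\{1,\varepsilon\sqrt d\}}\Big\}\ge\Lambda^C. \tag{2}$$

*Let $p=\infty$, or let $p=2$ and $\varepsilon\le d^{-3/2}$. For every attack making at most $\Lambda^{-C}\mathcal Q$ queries, there is an $f$ satisfying Assumption 1 on which $\Pr(\|\mathcal G(\hat x)\|^2>\delta)\ge1/2$.*

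The proof is in Appendix B.

**Remark 2.** Under these conditions, the minimax number of queries is $\tilde\Theta(\mathcal Q)$. Some lower bound on $\bar R$ is necessary, because the origin already succeeds when $\bar R\le\sigma\varepsilon\sqrt d$. Theorem 2 remains true for every smaller step $\eta$.

**Effect of the Noise Ratio.** At fixed $\sigma$, the cost of the best $\ell_\infty$ attack grows like $\alpha^2$, as [1] suggested, until $\alpha$ reaches $\min\{d^{1/4},1/\varepsilon\}$. Averaging repeated queries, changing the probes and querying outside $\mathcal N$ cannot remove this factor.

### 4.3 Discussion and Limitations

Like (1), these are worst-case statements about stationarity. They do not certify a particular classifier, and the logarithmic factors are large. We prove no matching lower bound for $\nu<\mu$, or for $p=2$ with $\varepsilon>d^{-3/2}$. When $\varepsilon\le d^{-1/2}$ and $\bar R\ge\sigma\varepsilon$, Theorem 1 also holds with the shorter step $\eta=\sigma/(4L)$. At coarser accuracy, our proof uses the step in Definition 1.

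## 5 Conclusion

For $\ell_\infty$ budgets and $\nu\ge\mu$, one formula gives the query cost of reaching stationarity against RND, up to logarithms. The same formula is an upper bound for $\ell_2$ budgets, and it is tight there at high accuracy.

## Appendix A. Proof of Theorem 1

In both appendices, rescale so that $L=\sigma=1$. The letter $P$ denotes a positive quantity bounded by a fixed power of $\Lambda$, and may change between occurrences. *Negligible* means $O(e^{-c\Lambda^2})$. Negligible quantities remain so after multiplication by fixed powers of $d$, $1/\varepsilon$ and $1+\bar R$.

It suffices to obtain $\mathbb E\|\mathcal G\|^2\le P\varepsilon^2$ and then decrease $\varepsilon$. We may assume $\bar R\ge\varepsilon$, since otherwise the origin succeeds. Put $\Gamma_0=\min\{\mu^{-2},\sqrt d\}$.

### A.1 A Gradient Estimator

**Lemma 1.** *We have $\|\nabla^2F\|_{\rm F}\le1$. Two queries produce an estimator $g(x)=\pm Bu$ of $\nabla F(x)$ with negligible bias. Here $u\sim N(0,I)$, the sign may depend on $u$, and $B=P\sqrt{\Gamma_0}$ is deterministic.*

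*Proof.* Let $\phi_s$ be the density of $N(0,sI)$, and let $F_s=f*\phi_s$ for $s\ge1$. Bessel's inequality, applied to $\nabla^2F_s=s^{-1/2}\mathbb E[\nabla f(x+\sqrt su)u^\top]$, gives the first claim.

Differentiating the identity $\int\phi_s\phi_{s'}/\phi_1=(1-(s-1)(s'-1))^{-d/2}$ and rescaling gives

$$\int(\partial_s^K\phi_s)^2/\phi_s=s^{-2K}K!\prod_{j<K}(d/2+j)\le K!^2d^K.$$

Hence $\|\partial_s^K\nabla F_s\|\le K!\,d^{K/2}$.

Take $K=\Lambda^2$ Chebyshev nodes $h_j$ in $[0,1/(2\sqrt d)]$, with Lagrange weights $w_j$ at $0$. Then

$$h_j\ge\frac1{8K^2\sqrt d},\qquad \|w\|_1\le C\log K,\qquad \Big\|\sum_jw_j\nabla F_{1+h_j}-\nabla F\Big\|\le2^{-K}.$$

Draw $j$ with probability $|w_j|/\|w\|_1$, set $\mu_j^2=\mu^2+h_j$, and form

$$\xi=\|w\|_1\,\mathrm{sign}(w_j)\,\frac{f(x+\mu_ju+\nu v_1)-f(x-\mu_ju+\nu v_2)}{2\mu_j}.$$

Gaussian integration by parts gives $\mathbb E[\xi u]=\sum_jw_j\nabla F_{1+h_j}(x)$. Given $j$, the two answers have the same mean and are $O(1)$-subgaussian. Clipping $\xi$ to $[-B,B]$ therefore adds negligible bias. Finally, round it without bias to $\pm B$. ∎

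### A.2 The Case $\varepsilon\le d^{-1/2}$

For a unit vector $e$, Hermite integration by parts gives $\|\partial_e^K\nabla F\|\le\sqrt{K!}$. Let $s_j$ be the $K$ Chebyshev nodes of $[-1,1]$, with Lagrange polynomials $l_j$. For $0\le r\le1$, the sum $\sum_j(l_j(r)-l_j(0))\,g(x+s_je)$ estimates $\nabla F(x+re)-\nabla F(x)$ with negligible bias.

By Markov's polynomial inequality, the absolute coefficients sum to at most $Pr$. The estimator thus has second moment at most $Vr^2$, for an integer $V=Pd\Gamma_0$ that also satisfies $V\ge\mathbb E\|g\|^2$.

Put $q=\lceil1/\varepsilon\rceil$ and $x_0=0$. Every $q$ steps, reset $G_t$ to an average of $Vq^2$ copies of $g(x_t)$. At other steps, add to $G_{t-1}$ an average of $Vq$ difference estimators. Let $\bar G_t$ be the projection of $G_t$ onto the unit ball, and set

$$x_{t+1}=\mathrm{Proj}_{\mathcal N}(x_t-\bar G_t/4).$$

Write $D_t=x_{t+1}-x_t$ and $e_t=\bar G_t-\nabla F(x_t)$. Over $n$ steps, orthogonality of martingale increments gives

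$$\sum\mathbb E\|e_t\|^2\le Cn\varepsilon^2+2\sum\mathbb E\|D_t\|^2.$$

Smoothness and the projection inequality give $F(x_{t+1})\le F(x_t)-3\|D_t\|^2+\frac12\|e_t\|^2$. Therefore $\sum\mathbb E\|D_t\|^2\le\bar R+Cn\varepsilon^2$.

The gradient mapping with step $1/4$ has norm at most $4\|D_t\|+\|e_t\|$. Take $n=\lceil\bar R/\varepsilon^2\rceil$ and output a uniformly random iterate. The cost is $PV(q^2+nq)\le P\bar Rd\Gamma_0/\varepsilon^3$, and $\Gamma_0=\Gamma$ in this case.

### A.3 The Case $\varepsilon>d^{-1/2}$

Put $\tau=d^{-1/2}$ and $T=\varepsilon^2\tau$. We use three standard facts.

1. Every continuous driving path has a unique normal reflection in a convex body [19]. The reflected diffusion with drift $-\nabla F$ and noise $\sqrt{2T}\,dW$ is reversible for $\pi\propto e^{-F/T}\mathbf 1_{\mathcal N}$, with Dirichlet form $T\int\|\nabla\psi\|^2d\pi$. Let $\mathbb Q$ be its stationary law.
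2. For bounded $\mathcal V$, we have [20]
$$\log\mathbb E_{\mathbb Q}e^{\int_0^t\mathcal V(X_s)ds}\le t\sup_{\int\psi^2d\pi=1}\int(\mathcal V\psi^2-T\|\nabla\psi\|^2)\,d\pi.$$
3. A driving law of finite relative entropy has an adapted drift $v$. Its relative entropy with respect to the law with bounded drift $v^0$ is $\frac1{4T}\mathbb E\int\|v-v^0\|^2$ [21].

**The attack.** Draw $X_0$ uniformly from $\mathcal N$. At time $k\tau$, average $B^2/(2\varepsilon^2)$ copies of $g(X_{k\tau})$ to obtain $\bar g$, enlarging $B$ so that this number is an integer. Drive the reflected path for time $\tau$ by a Brownian bridge of variance rate $2T$ and total increment $-\tau\bar g$. Perform $n=\lceil\bar R\sqrt d/\varepsilon^2\rceil$ steps, and output $X_t$ at a uniform time. Call the resulting law $\mathbb P$.

**Comparison with $\mathbb Q$.** The density of $g/B$ is at most $2\phi_1$. Its relative entropy with respect to $\phi_1$ is therefore at most $\log2$, also after centering. The entropy power inequality extends this bound to normalized centered sums. Hence $-\tau\bar g$ has relative entropy at most $C$ with respect to $N(-\tau\nabla F(X_{k\tau}),2T\tau I)$.

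By Fact 3, on each step

$$\mathbb E\int\|v_t+\nabla F(X_{k\tau})\|^2dt\le CT.$$

Reflection does not increase the distance to a point of $\mathcal N$. Itô's formula therefore gives $\mathbb E\|X_t-X_{k\tau}\|^2\le C(\tau^2+Td\tau)\le C\varepsilon^2$ on that step. Since $\nabla F$ is 1-Lipschitz, Fact 3 now yields

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\bar R/T+Cn.$$

**A spectral bound.** The field $\mathcal G$ is Lipschitz and has nonnegative outward component on $\partial\mathcal N$. It also satisfies

$$\langle\nabla F,\mathcal G\rangle\ge\|\mathcal G\|^2,\qquad \operatorname{div}\mathcal G\le d/\eta+\sqrt d\,\|\nabla^2F\|_{\rm F}\le2\sqrt d.$$

The divergence bound follows by mollifying the projection, whose Jacobian then lies between $0$ and $I$.

Apply the divergence theorem to $\psi^2e^{-F/T}\mathcal G$, and use $2\psi\langle\nabla\psi,\mathcal G\rangle\le\psi^2\|\mathcal G\|^2/(2T)+2T\|\nabla\psi\|^2$. This shows that the supremum in Fact 2 is at most $\sqrt d$ for $\mathcal V=\|\mathcal G\|^2/(4T)$. The Gibbs variational inequality gives

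$$\frac1{4T}\mathbb E_{\mathbb P}\int_0^{n\tau}\|\mathcal G(X_t)\|^2dt\le\frac{2\bar R}T+Cn.$$

Thus $\mathbb E\|\mathcal G(\hat x)\|^2\le C\varepsilon^2$, at cost $P\bar R\sqrt d\,\Gamma_0/\varepsilon^4$.

**The subcase $\Gamma=\varepsilon^{-2}$.** Replace $\mu^2$ by $\mu^2+\varepsilon^2$. The same argument then applies to $F'=F_{1+\varepsilon^2}$, with $B\le P/\varepsilon$.

Run it on the ball $\mathcal N'$ whose Euclidean radius is $\bar R-\Lambda\varepsilon\sqrt d$. If that number is not positive, the origin succeeds. From the result $x$, output $\mathrm{Proj}_{\mathcal N}(x+\varepsilon u)$. This projection is inactive outside a negligible event.

The projections onto $\mathcal N$ and $\mathcal N'$ differ by at most $\Lambda\varepsilon\sqrt d$. By the Gaussian Poincaré inequality, $\mathbb E\|\nabla F(x+\varepsilon u)-\nabla F'(x)\|^2\le\varepsilon^2$. So the two gradient mappings differ by $O(\Lambda\varepsilon)$ in $L^2$. ∎

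## Appendix B. Proof of Theorem 2

We treat $p=\infty$ first. The hard function contains a chain of hidden passwords. Moving along the chain requires opening many locks, and opening a lock requires learning a hidden Gaussian vector.

Let $C_\star$ be a large constant, chosen after all the exponents hidden in $P$. Put

$$\ell=\Lambda^{C_\star}\max\{1,\varepsilon\sqrt d\},\qquad \lambda=\Lambda^{C_\star/2}\varepsilon/\ell.$$

Write $x\ll y$ if $Px\le y$ for every $P$ that occurs. Taking $C$ in (2) large relative to $C_\star$ makes $\Lambda$ large and gives

$$\lambda\sqrt d\ll1,\qquad \varepsilon\ll\lambda\ell\ll1,\qquad \max\{1,\varepsilon\sqrt d\}\ll\ell\ll\min\{\sqrt d,\bar R\}.$$

We write $[x]_a^b$ for $x$ clipped to $[a,b]$.

### B.1 A Hash That Linear Measurements Cannot Predict

Let $n=\lfloor d/P\rfloor$, with $P$ fixed in B.2, and let $m=\lfloor n/10\rfloor$. For $\beta=(\beta',\beta'')\in\mathbb R^{2n}$ and $U\in\mathbb R^{m\times n}$, define

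$$\theta=U(\beta'\odot\beta''),\qquad h(\beta)=(e^{\mathrm i\Lambda\theta_j})_{j\le m},$$

where $\odot$ is the entrywise product.

**Lemma 2.** *There is a matrix $U$ with $\|U\|\le3$ and the following property. If $\beta$ is Gaussian with any mean and covariance $(I+A)^{-1}$, where $A\succeq0$ and $\operatorname{tr}A\le m$, then for all $w\in\mathbb C^m$,*

$$\mathbb E\,e^{\operatorname{Re}\langle w,h(\beta)\rangle}\le2e^{\|w\|^2/2}.$$

*Proof.* Draw $U$ with independent $N(0,1/n)$ entries. By Hoeffding's inequality and a union bound, with positive probability both of the following hold: $\|U\|\le3$, and for every nonzero $k\in\{0,\pm1\}^m$, at least $n/2$ entries of $U^\top k$ have modulus at least $\|k\|/(4\sqrt n)$. Fix such a $U$.

Fix a nonzero $k$ and put $v=U^\top k\odot\beta'$. Given $\beta'$, the variable $\langle k,\theta\rangle=\langle v,\beta''\rangle$ is Gaussian. Its variance is at least $\frac12\operatorname{dist}(v,V)^2$, where $V$ is spanned by the eigenvectors of the $\beta''$-block of $A$ with eigenvalue above $1$. Note that $\dim V\le m$.

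Choose a subspace of $V^\perp$ of dimension $\lceil n/4\rceil$, supported on the large entries of $U^\top k$. If $\beta$ had identity covariance, the projection of $v$ onto this subspace would have covariance at least $\|k\|^2I/(16n)$. Bounding its density would give $\Pr(\operatorname{dist}(v,V)^2\le c\|k\|^2)\le e^{-n}$.

The actual density of $\beta$ is at most $\det(I+A)^{1/2}\le e^{m/2}$ times the one with identity covariance and the same mean. Hence

$$|\mathbb E e^{\mathrm i\Lambda\langle k,\theta\rangle}|\le e^{-c\Lambda^2\|k\|^2/4}+e^{m/2-n}.$$

Convexity gives $e^{r\cos x}\le e^{r^2/2}(1+\tanh r\cos x)$. Apply this to each coordinate and expand the product. The Fourier coefficient at $k$ has modulus at most $2^{-\|k\|^2}$. The expectation of the product is therefore at most $(1+e^{-c\Lambda^2/4})^m+2^me^{m/2-n}\le2$. ∎

Call $\beta$ *typical* if $\|\beta\|\le2\sqrt n$, $\|\beta\|_\infty\le\Lambda$ and $\|\theta\|_\infty\le3\Lambda^2$. A standard Gaussian vector is typical outside a negligible event.

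### B.2 Computing the Hash with the Faces of the Box

Let $\varphi(x)=\max\{x,0\}$. Affine combinations of $P$ translates of $\varphi$, with coefficients bounded by $P$, approximate $e^{\mathrm i\Lambda x}$ on $[-3\Lambda^2,3\Lambda^2]$ and $x^2$ on $[-2\Lambda,2\Lambda]$ to any prescribed accuracy $1/P$.

Fix the first approximation with error $1/20$, and then make the second sufficiently accurate. Using $4xy=(x+y)^2-(x-y)^2$, we obtain affine maps $\mathcal A_1,\mathcal A_2,\mathcal A_3$ with Lipschitz constants at most $P$ and offsets of norm at most $P\sqrt n$.

For typical $\beta$, the vectors

$$X_0^\circ=\beta,\qquad X_1^\circ=\varphi(\mathcal A_1\beta),\qquad X_2^\circ=\varphi(\mathcal A_2X_1^\circ+\mathrm{err})$$

have entries bounded by $P$, and

$$\|\mathcal A_3X_2^\circ-h(\beta)\|\le\sqrt m/20,\qquad \operatorname{Lip}(\mathcal A_3)\|\mathrm{err}\|\le\sqrt m/40.$$

Here $\mathrm{err}$ is defined so that the second layer receives the exact $\theta$. The linear part of $\mathcal A_1$ is a multiple of an isometry. Choose $n$ so that the three layers have total dimension $n'\le d/2$.

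Put $s=\ell/\sqrt n$. Store $sX$ in a block $y_X=(y_0,y_1,y_2)$ of input coordinates, with $y_1,y_2$ measured from the lower faces of the box. They thus range over $[0,2R]$. Since $s\ll R$, the point $sX^\circ$ is feasible. Define

$$\mathcal E_\beta(X)=\tfrac12\|X_0-\beta\|^2+\tfrac w2\|X_1-\mathcal A_1X_0\|^2+\tfrac{w^2}2\|X_2-\mathcal A_2X_1\|^2.$$

Let $X^*$ be its feasible minimizer, and write $\mathcal A_0\equiv\beta$. The optimality conditions say that $X_j^*$ is the projection of $\mathcal A_jX_{j-1}^*$ plus a correction of norm at most $wP(\sqrt n+\|X^*-X^\circ\|)$. Projections are nonexpansive. So for sufficiently small $w=1/P$,

$$\|X^*\|\le P\sqrt n,\qquad \|\mathcal A_3X_2^*-h(\beta)\|\le\sqrt m/10.$$

Put $x^*=sX^*$ and $S_\beta(y_X)=m^{-1}\operatorname{Re}\langle h(\beta),\mathcal A_3(y_2/s)\rangle$. Then

$$\|x^*\|\le P\ell,\qquad S_\beta(x^*)\ge0.9,\qquad \|\nabla S_\beta\|\le P/\ell. \tag{3}$$

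Let $q(y_X)$ be the Huber function of $\sqrt{2s^2\mathcal E_0(y_X/s)}$, with a threshold $P\sqrt d$ large enough that $q=s^2\mathcal E_0(\cdot/s)$ on $\{\|y_X\|\le5\sqrt d\}$. Then $q$ is convex and $P\sqrt d$-Lipschitz.

The Hessian of $\mathcal E_0$ lies between $I/P$ and $PI$. On $\{\|x_X\|\le2\sqrt d\}$, the Gaussian smoothing $\bar q$ has the gradient of the quadratic, up to negligible error. Optimality of $x^*$ and convexity therefore give, for feasible $x_X$ and $\Delta=\|x_X-x^*\|$,

$$\langle\nabla\bar q(x_X)-(s\beta,0,0),\,x_X-x^*\rangle\ge\Delta\min\{\Delta,\sqrt d\}/P, \tag{4}$$

again up to negligible error.

### B.3 A Long Chain in a Small Cube

This subsection has parameters $D\gg1$ and integers $J,k=O(\Lambda)$. We require $20N(k+1)\le2^JD$, where $N=2^k$.

**Passwords.** Number the nodes of a complete binary tree with $N$ leaves in post-order. A node $i$ of height $l$ has size $r_i=2^l$ and a time slot $[t_i,t_{i+1}]$ of length $20r_i$, with $t_1=0$. Thus $t_{2N}=20N(k+1)$.

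For each height and side (left or right), there is one register $z\in\mathbb R^{\Lambda^2}$, whose size $r_z$ is that of its nodes. Node $i$ has an independent password, uniform on the sphere of radius $r_i$. Let $\rho_i$ be the distance from its register to its password. We call $i$ *matched* if $\rho_i<r_i/2$.

Put $A=80(k+3)$ and $W=8A$. If $j$ is the parent of $i$, put $\bar t_i=t_j+13r_j$. For the root, put $\bar t_i=\infty$. Define

$$\pi_i=\rho_i-\max\{r_i/8,\ t_i+10r_i-t\},\qquad a_i=\min\{W(t-t_i-10r_i),\ Ar_i+2(t-t_i)\},$$

$$\psi_i=\min\Big\{W(\rho_i+\bar t_i-t),\ \max\big\{\pi_i,\ \min\{W(\rho_i-r_i/4),\,a_i\}\big\}\Big\}.$$

Each leaf has a *lock value* $o_i\in[0,1]$. It also has a trapezoidal function $\chi_i(t)$, equal to $1$ on $t_i+[5,11]$ and to $0$ outside $t_i+[4,12]$. With $t$ clipped to $[0,t_{2N}]$, set

$$\Psi=\max\Big\{0,\ \max_zW(\|z\|-2r_z),\ \max_i\psi_i,\ \max_{\text{leaves }i}5\chi_i(t)o_i\Big\}.$$

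The *life* of $i$ is $[t_i+5r_i,\bar t_i+5r_i]$. The node is *acquired* until $t_i+11r_i$, then *held* until $\bar t_i-r_i$, and then *released*. A life is covered by the node's slot, its sibling's subtree and its parent's slot. Hence $t-t_i\le Ar_i/4$ during it. The definitions give three facts.

- **(a)** During its life, $a_i\le1.5Ar_i$. While $i$ is held, $a_i\ge Ar_i$.
- **(b)** The term $\psi_i$ can attain the maximum in $\Psi$ only during the life of $i$, and only if $r_i/8\le\rho_i\le5r_i$. For $\rho_i>5r_i$, the term $W(\|z\|-2r_z)$ is larger.
- **(c)** Node $i-1$ is held while $i$ is acquired, and $r_i\le2r_{i-1}$. A parent is held while its children are released. Lives of nodes that share a register are at distance at least $1$.

**Lemma 3.** *At a point that matches no node $i\ge j$, the value $\Psi$ can be computed from the lock values and passwords $1,\dots,j$. If $j$ is a leaf and either $o_j=1$ or $\chi_j(t)=0$, password $j$ is not needed.*

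*Proof.* Consider $i\ge j$. Until its release, $\psi_i=\max\{\pi_i,a_i\}$. By (b), we need to consider $\pi_i$ only when it is below $5r_i$.

While $i$ is held, $a_i$ dominates this value. While $i>j$ is acquired, $a_{i-1}$ dominates it. During release, $\psi_i\le1.5Ar_i$, and the parent's term is at least $2Ar_i$.

So the only remaining dependence on these passwords is through $\pi_j$ during the acquisition of $j$. If $j$ is a leaf, then $\chi_j=1$ at that time, and a lock with $o_j=1$ dominates $\pi_j$. ∎

**Folding time.** Introduce $\zeta_0\in\mathbb R$ and $\zeta_1,\dots,\zeta_J\in\mathbb C$. Put

$$\omega_1=\zeta_1-De^{2\mathrm i\zeta_0/D},\qquad \omega_j=\zeta_j-\min\{|\zeta_{j-1}|,D\}\,(\zeta_{j-1}/|\zeta_{j-1}|)^2\quad(j\ge2).$$

Each subtracted map is 2-Lipschitz. Let $\Omega=\max_j|\omega_j|$. On the *tube* $\{\Omega\le D/(10J)\}$, we have $0.9D\le|\zeta_j|\le1.1D$ for $j\ge1$.

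On the tube, put $\vartheta_0=\zeta_0/D$, and let $\vartheta_j$ be the argument of $\zeta_j$ nearest to $2\vartheta_{j-1}$. Define $t=D\vartheta_J$. Locally, $t$ depends only on $\zeta_J$ and is 2-Lipschitz. Moreover, $|t-2^J\zeta_0|\le2^JD/2$.

The *chain coordinates* are the real coordinates of $\zeta$ and of the rescaled registers $z\min\{1,D/r_z\}$. There are $O(\Lambda^3)$ of them. Put $t_*=t_{\rm root}+18N$ and $H_0=\Lambda^32^JD$, and define

$$H=\max\big\{\min\{|t-t_*|+\Psi,\ H_0\},\ H_0(40J\Omega/D-1)\big\}.$$

The second term, the *wall*, dominates once $\Omega\ge D/(20J)$. We use it alone outside the tube. The function $H$ is $P2^J$-Lipschitz in the chain coordinates. The truncation at $H_0$ is inactive near the cube with coordinate range $[-4D,4D]$.

**Lemma 4.** *Set all lock values to zero. Consider a point of this cube that does not match the root, and the ball $\mathcal B$ of radius $\Lambda^{-4}$ around it. There is a vector $e$ with $\|e\|\le P$ and $\partial_eH\ge1/2$ almost everywhere on $\mathcal B$. Moreover, $e$ does not point inward in any coordinate whose modulus exceeds $2D$.*

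*Proof.* Almost everywhere, the derivative of $H$ is that of an active piece in the nested maxima and minima. It suffices to treat each piece. All choices are made at the center of $\mathcal B$.

*The wall.* If $|\omega_j|\ge D/(50J)$, move $\zeta_j$ in the direction of $\omega_j$ at speed $j2^{j-J}$. Keep the other $\zeta_j$ fixed. The motion of $\zeta_{j-1}$ reduces the growth rate of $|\omega_j|$ by at most $(j-1)2^{j-J}$. Since $D\gg1$, every $|\omega_j|$ that is active on $\mathcal B$ grows there at rate at least $\frac342^{j-J}$. This finishes the proof if $\Omega\ge D/(15J)$, since then only the wall is active.

Otherwise $\mathcal B$ lies in the tube. The vector field with components $2^{-J}$ in $\zeta_0$ and $\mathrm i2^{j-J}\zeta_j/D$ in $\zeta_j$ preserves every $|\omega_j|$ and increases $t$ at unit speed. Freeze this field at the center. Adding an $O(J)$ multiple of it, we can make $\partial_et=\pm1$ at the center, with either sign.

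Since $D\gg1$, the rate $\partial_et$ stays within $0.1$ of this value on $\mathcal B$. The active $|\omega_j|$ still grow at rate at least $2^{-J}$. So the wall has derivative at least $1$.

*The registers.* For each register, take the password of its node that is alive on $\mathcal B$, or take $0$ if there is none. If $z$ is at distance at least $r_z/10$ from that point, move $z$ away from it at speed $6$.

Each active $\rho_i$ or $\|z\|$ then grows at rate at least $3$. In any piece containing one of these, the coefficient of $t$ has modulus at most its coefficient, which is at least $1$. For such a piece, $|t-t_*|+\Psi$ has derivative at least $3-1.1-1.1\ge1/2$.

*The remaining pieces.* These are $0$ and the $a_i$. Suppose some $a_i$ is active on $\mathcal B$. At that point $\rho_i\ge r_i/4$ and $\psi_i=a_i\ge\pi_i\ge r_i/8$. As $\psi_i$ varies by less than $r_i/8$ on $\mathcal B$, the piece $0$ is never active there. Choose the sign $+$. This works because $a_i$ has slope at least $2$ before $t_{2N}$, while $|t-t_*|$ has slope $1$ afterwards.

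If no $a_i$ is active, choose the sign of $t-t_*$. If the piece $0$ occurs, this sign is constant on $\mathcal B$, because an unmatched root makes $\Psi>0$ near $t_*$.

*Large coordinates.* The wall and register motions point outward in every large coordinate. If $|\zeta_0|>2D$, then $\Psi$ is locally independent of $t$, and the chosen sign is that of $\zeta_0$. If the added multiple of the vector field points inward, omit it. This only increases $\partial_e|t-t_*|$. ∎

### B.4 The Hard Function and Its Stationary Points

Represent each chain coordinate by $(\ell\sqrt{m'})^{-1}$ times the sum of its own block of $m'=\lfloor d/\Lambda^4\rfloor$ input coordinates. Put $D=R\sqrt{m'}/(4\ell)$. The feasible range of each chain coordinate is then $[-4D,4D]$. Reserve a further block $y_\bullet$ of $\Lambda^3$ inputs.

With $P_0,P_1$ fixed below, let

$$b=P_0(\ell+d^{1/4})+\mu\sqrt d\le2\sqrt d,\qquad \kappa=P_1\lambda\ell,\qquad \mathrm{sh}(y_X)=\big[2-(\|y_X\|^2-n')/b^2\big]_0^1.$$

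Gaussian concentration gives the following outside a negligible event.

- If $y=x+\nu v$ or $y=x+u$, then $\mathrm{sh}(y_X)>0$ implies $\|x_X\|\le2b$.
- If $y=x+u$ and $\|x_X\|\le b/2$, then $\mathrm{sh}=1$ near $y_X$.

In particular, for $y=x+u$ and any fixed unit direction, the derivative of $\mathrm{sh}$ at $y_X$ is at most $6/b$ in modulus outside a negligible event.

Give each leaf an independent $\beta_i\sim N(0,I_{2n})$, and set

$$o_i=\max\big\{[2-4S_{\beta_i}(y_X)]_0^1,\ 1-\mathrm{sh}(y_X)\big\},\qquad g_i=\tilde\chi_i(t)\,[D/(11J)-\Omega]_0^1.$$

Here $\tilde\chi_i$ is the trapezoid equal to $1$ on $t_i+[3,13]$ and to $0$ outside $t_i+[2,14]$. The supports of the $g_i$ are disjoint. The hard function is

$$f(y)=\Lambda^{-2}\|y_\bullet\|_1+\lambda q(y_X)-\lambda\sum_{\text{leaves }i}g_i\,\mathrm{sh}(y_X)\,[s\langle\beta_i,y_0\rangle]_{-6\ell b}^{6\ell b}+\kappa\ell H.$$

Suppose all $\beta_i$ are typical. Direct differentiation shows that the last three terms together are $P(\lambda\sqrt d+\kappa2^J)$-Lipschitz. Choose $J$ as large as possible with this bound at most $\Lambda^{-3}$, and then choose the largest admissible $N$. Then $f$ is 1-Lipschitz, and

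$$N\ge\frac{\bar R}{P\lambda\ell^2}. \tag{5}$$

**Lemma 5.** *If all $\beta_i$ are typical, every $x\in\mathcal N$ with $\|\mathcal G(x)\|\le\varepsilon$ matches the root.*

*Proof.* We omit negligible errors. Under smoothing, the chain coordinates stay in the ball $\mathcal B$ of Lemma 4. At most one $g_i$ is nonzero there. Fix that leaf, or any leaf if there is none, and use the corresponding $x^*$ and $\Delta$.

*Step 1: $x_X$ is within $P\ell$ of $x^*$.* Along $x_X-x^*$, the lock value $o_i$ does not decrease:

- If its first branch is varying, then $S_{\beta_i}(x_X)\le0.6<S_{\beta_i}(x^*)$.
- If its second branch is varying, then $\|x_X\|>b/2$. For large $P_0$, this gives $\langle y_X,x_X-x^*\rangle>0$.

Since $H$ is nondecreasing in $o_i$, its contribution to $\langle\nabla_XF,x_X-x^*\rangle$ is nonnegative.

The smoothing of the third term of $f$ has $X$-gradient at most $\lambda(2\ell+6\ell b\cdot6/b)\le40\lambda\ell$. Using (3) for the lock, we also get $\|\nabla_XF\|\le P\lambda(\ell+\Delta)$. The projection inequality for the box gives

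$$\langle\nabla_XF,x_X-x^*\rangle\le\varepsilon\Delta+\varepsilon\sqrt d\,\|\nabla_XF\|.$$

Together with (4), this yields

$$\Delta\min\{\Delta,\sqrt d\}/P\le42\ell\Delta+\gamma\,\ell(\ell+\Delta)\qquad\text{for some }\gamma\ll1. \tag{6}$$

Hence $\|x_X\|\le P\ell$, with an exponent independent of $P_0$ and $P_1$. Choose $P_0$ so that this bound is at most $b/2$. Then neither $\mathrm{sh}$ nor the clipping affects the smoothing at $x$.

*Step 2: the locks have no effect.* If lock $i$ can affect $H$ somewhere on $\mathcal B$, then $g_i=1$ throughout $\mathcal B$. The smoothed third term then has $X$-gradient exactly $-\lambda(s\beta_i,0,0)$. So the term $42\ell\Delta$ disappears from (6), and $\Delta\ll\ell$. By (3), $o_i=0$ under smoothing. In every case, we may set all lock values to zero.

*Step 3: the root is matched.* Suppose it is not. Take $e$ from Lemma 4, and differentiate in chain coordinates. The last term of $f$ contributes at least $\kappa\ell/2$ to $\partial_eF$. The third term contributes at most $P\lambda\ell^2$ in modulus. For large $P_1$, we obtain $\ell^{-1}\partial_eF\ge\lambda\ell$.

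On the other hand, consider a chain coordinate $\xi\ge-2D$ with $g=\ell^{-1}\partial_\xi F>0$. At least $m'/7$ inputs of its block are at distance at least $R/4$ from the lower face. Each has partial derivative $g/\sqrt{m'}$. Therefore

$$\varepsilon\ge\min\{g,\ D\ell/\sqrt d\}/\sqrt7.$$

Since $D\ell/\sqrt d\gg\varepsilon$, this forces $g\le3\varepsilon$. The symmetric statement holds for $\xi\le2D$. The sign property of $e$ now gives $\ell^{-1}\partial_eF\le3\varepsilon\|e\|_1\ll\lambda\ell$, a contradiction. ∎

### B.5 Counting Queries

A query *visits* leaf $i$ if $g_i>0$ at its noisy point. It *opens* the leaf if also $o_i<1$ there. Put

$$\Gamma'=d/b^2,\qquad M=\Big\lfloor\frac{d\,\Gamma'}{P(\lambda\ell)^2}\Big\rfloor,$$

for a sufficiently large $P$.

**Lemma 6.** *Each leaf is opened during its first $M$ visits with probability at most $1/10$.*

*Proof.* Fix all hidden data except $\beta=\beta_i$. Before the first opening, the answers agree with those of the oracle with $o_i\equiv1$. We use that oracle, for which only visits depend on $\beta$.

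*Extracting Gaussian noise.* Since $\nu^2\ge1/2$, the density of $|x_j+\nu v_j|$ is at least $c$ on $[|x_j|,|x_j|+2]$. It therefore contains, with mixture weight $c/\Lambda$, the law $N(|x_j|+1,\Lambda^{-2})$ truncated to that interval. Outside a negligible event, at least one coordinate of $y_\bullet$ uses this component.

Reveal the index of the first such coordinate and all the other summands of $\|y_\bullet\|_1$. Up to negligible total variation, the answer still contains an independent $N(0,\Lambda^{-6})$ term.

*Reduction to linear measurements.* Reveal the noise outside $y_0$ and $y_\bullet$. Apart from $\langle\beta,y_0\rangle$, the answer depends on $y_0$ only through its norm and its inner product with one vector determined by $y_1$. This uses that the linear part of $\mathcal A_1$ is a multiple of an isometry.

Let $E$ be a plane containing that vector and $x_0$. Reveal the projection $y^E$ of $y_0$ onto $E$, and the norm of $y_0-y^E$. The remainder $y_0-y^E$ is then uniform on a sphere in $E^\perp$.

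Outside a negligible event, $\mathrm{sh}>0$ implies that $\|y^E\|\le3b$ and that the clipping is inactive. The answer is then determined by the revealed data and

$$Y=\langle a,\beta\rangle+\xi+Z,\qquad Z\sim N(0,1),$$

where

$$a=\Lambda^3\lambda s\,g_i\,\mathrm{sh}\,y^E,\qquad \xi=\Lambda^3\lambda s\,g_i\,\mathrm{sh}\,\langle\beta,y_0-y^E\rangle.$$

After changing the experiment on a negligible event, we always have $\|a\|^2\le P(\lambda\ell)^2/\Gamma'$. We also have that $\xi$ is symmetric, with $\mathbb E\xi^{2j}\le(2j-1)!!\,v^j$ for $v=P(\lambda\ell)^2\ll1$.

*A reference experiment.* Delete $\xi$ from every measurement. The posterior of $\beta$ is then Gaussian with precision $I+\sum aa^\top$, even though the vectors $a$ are adaptive. During the first $M$ visits, $\sum\|a\|^2\le m$.

Outside a negligible event, an opening requires

$$\|x_X\|\le2b\quad\text{and}\quad S_\beta(x_X)\ge1/8. \tag{7}$$

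The first condition gives $\|\mathcal A_3(x_2/s)\|\le Pb\sqrt n/\ell$. By Lemma 2 and Chernoff's bound, the reference probability that one of the first $M$ visits satisfies (7) is at most

$$2M\exp(-\Gamma'\ell^2/P)\le\exp(-\Gamma'\ell^2/(2P)).$$

Here we used $\Gamma'\ge1/4$ and $\ell\gg1$.

*Changing measure.* The $\chi^2$-divergence of $\xi+Z$ from $Z$ is

$$\sum_{j\ge1}\frac{(\mathbb E\xi^{2j})^2}{(2j)!}\le2v^2.$$

By the chain rule, the relative entropy between the two experiments is at most

$$2Mv^2\le P(\lambda^2d)\,\Gamma'\ell^2\ll\Gamma'\ell^2.$$

The inequality $\Pr(\mathcal S)\le(\mathrm{KL}+\log2)/\log(1/\Pr_{\rm ref}(\mathcal S))$ completes the proof. ∎

**Proof of Theorem 2 for $p=\infty$.** Consider an attack with at most $NM/2$ queries. We first show that matching the root requires opening every leaf, outside a negligible event.

Fix the $\beta_i$, and simulate the oracle while disclosing the passwords in order. At each query, let $j$ be the first undisclosed node. Disclose its password if $j$ is internal or if the query opens $j$. Answer using the formula of Lemma 3.

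This answer is correct unless the noisy query matches a previously undisclosed node. Indeed, if the query does not open a leaf $j$, then $o_j=1$, or $\chi_j=0$, or the wall dominates.

Undisclosed passwords are independent of the simulation. A fixed point matches any one of them with probability $e^{-c\Lambda^2}$. A union bound over the nodes, the queries and the output proves the claim.

To open every leaf, the attack must open at least $N/2$ leaves within their first $M$ visits. By Lemma 6 and Markov's inequality, this has probability at most $1/5$.

All $\beta_i$ are typical outside a negligible event. By Lemma 5, the attack therefore fails with probability at least $1/2$ on some 1-Lipschitz instance. Finally, $\Gamma'\ge\Lambda^{-C}\Gamma$, so (5) gives

$$\frac{NM}2\ge\Lambda^{-C}\frac{\bar R\,d\,\Gamma}{\varepsilon^3\max\{1,\varepsilon\sqrt d\}}=\Lambda^{-C}\mathcal Q.\qquad∎$$

### B.6 The Euclidean Ball

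Now let $p=2$ and $\varepsilon\le d^{-3/2}$. We replace the faces of the box by a convex potential.

**The activation.** Let $\varphi$ be the inverse of $x\mapsto x+x^3$, which is the proximal map of $x^4/4$. Its derivatives of orders one to four are bounded, and $|\varphi''(x)|\le C(1+|x|)^{-5/3}$.

The Fourier transform of $\varphi''$ is nonzero at some $\xi_0\ne0$. Hence $e^{\mathrm i\xi_0x}$ is a constant multiple of $\int\varphi''(x-t)e^{\mathrm i\xi_0t}dt$. Truncation, a Riemann sum and second differences approximate it by $P$ translates of $\varphi$, to any accuracy $1/P$ on any interval $[-P,P]$. Rescaling, and using $x^2=2(1-\cos hx)/h^2+O(h^2x^4)$, gives both approximations required in B.2.

Measure all coordinates from the origin. Add $\frac{w^j}4\|X_j\|_4^4$ for $j=1,2$ to $\mathcal E_\beta$, leave $q$ unchanged, and let $X^*$ be the unconstrained minimizer. The argument for (3) applies with the proximal map in place of the projection. The optimality conditions bound the entries of $X_1^*,X_2^*$ by $(P\sqrt n)^{1/3}$. So the corresponding entries of $x^*$ are at most $1$.

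For each coordinate $y$ of layer $j\in\{1,2\}$, add $\lambda w^j\tilde H(y)/(4s^2)$ to $f$. Here $\tilde H(y)=y^4-6y^2+3$ on $[-2\Lambda,2\Lambda]$, extended affinely outside. The added terms are $P\lambda d^{3/2}/\ell^2$-Lipschitz, and this quantity is $\ll1$.

Up to negligible errors in the derivatives, the smoothing of $\tilde H$ is convex and equals $x^4$ on $[-\Lambda,\Lambda]$. So (4) holds with these terms included in $\bar q$. They do not involve $y_0$.

**The chain.** Represent each chain coordinate by a single input $y_c$ divided by $\ell$. Put $D=R/(\Lambda^2\ell)$, and add $\Lambda^{-2}\sum_c\max\{|y_c|-3D\ell,0\}$ to $f$. The function remains 1-Lipschitz, and B.5 is unchanged.

**Stationary points.** Suppose $\|\mathcal G(x)\|\le\varepsilon$, and put $x^+=x-\eta\mathcal G(x)$. Then $\|x^+-x\|\le1$, and

$$\nabla F(x)=\mathcal G(x)-\vartheta x^+$$

for some $\vartheta\ge0$ that vanishes unless $\|x^+\|=R$. We bound three groups of coordinates.

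- If some $|x_c|>4D\ell$, the new penalty gives an outward derivative larger than $\varepsilon$, which is impossible. So the chain inputs have norm at most $R/4$.
- If $\|x_X\|\ge2\|x^*\|+2$, then $\langle x_X^+,x_X-x^*\rangle\ge0$. Hence $\langle\nabla_XF,x_X-x^*\rangle\le\varepsilon\Delta$, and Step 1 of Lemma 5 applies. In either case, $\|x_X\|\le P\ell\ll R$.
- On the remaining coordinates $x_{\rm rest}$, convexity and symmetry give $\langle\nabla_{\rm rest}F,x_{\rm rest}\rangle\ge0$. If $\vartheta>0$, then $\|x_{\rm rest}\|\ge R/2$, and therefore $\vartheta(R/2-1)\le\varepsilon$.

It follows that $\|\nabla F(x)\|\le4\varepsilon$. This bound replaces the two uses of the box geometry in Lemma 5. By the sign property in Lemma 4, the new penalty contributes nonnegatively to $\partial_eF$, up to negligible error. Thus Lemma 5 holds, and B.5 proves the theorem for $p=2$. ∎
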